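# Recovering Sparse Nondeterministic Probabilistic Automata by the Method of Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral method learns a probabilistic automaton only up to a change of basis. Tensor decompositions find the hidden states, but require each symbol to be emitted independently of the next state. We give a method of moments that recovers the unknown graph and the weights of a nondeterministic automaton whose symbols are emitted by its transitions. The graph may be arbitrary, provided that its in- and out-degrees lie between 1 and $D$ and no two states have nested neighborhoods, in a sense defined below. For $n$ states and $|\Sigma|\ge C D^6\log^3 n$, exact moments suffice for almost all emission distributions. For smoothed emission distributions, polynomial time and polynomially many strings suffice. This requires the smoothing and the edge probabilities to be at least $|\Sigma|^{-O(1)}$, and expected lengths and inverse expected visit counts to be polynomially bounded. We also show that nested states can destroy identifiability, and that no such guarantee holds when $|\Sigma|=o(\log n)$.

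## 1 Recovery of Sparse Automata

Let $A=\langle\alpha_0,\alpha_\infty,\{A_\sigma\}_{\sigma\in\Sigma}\rangle$ be a probabilistic automaton with $n$ states over an alphabet of size $s$. Its weights are nonnegative and satisfy $\alpha_0^\top\mathbf 1=1$ and $\alpha_\infty+\sum_\sigma A_\sigma\mathbf 1=\mathbf 1$. It generates a string $x$ with probability $\alpha_0^\top A_x\alpha_\infty$, where $A_x=A_{x_1}\cdots A_{x_t}$. Our aim is to recover $A$ itself, up to the names of its states.

Balle et al. [2014] compare moment methods for such stochastic languages. The spectral method [Bailly et al., 2009, Hsu et al., 2012] applies to general automata, but returns $CA_\sigma C^{-1}$ for an unknown matrix $C$. The tensor method removes $C$. They prove its consistency for full-rank hidden Markov models (HMMs) with $n\le s$, where $A_\sigma=O_\sigma T$ and $O_\sigma$ is diagonal. We will see that sparsity can replace this factorization, and that $n$ can then be exponential in a power of $s$.

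We need some notation. The *graph* $G$ of $A$ has an edge $e=(i,j)$ whenever $o_e=(A_\sigma(i,j))_\sigma\in\mathbb R^\Sigma$ is nonzero. Loops are allowed, and paths may repeat edges. A path $p=(p_1,\dots,p_\ell)$ has emission vector
$$o_p=o_{p_1}\otimes\cdots\otimes o_{p_\ell}\in\mathbb R^{\Sigma^\ell}.$$
Write $N^+(i)$ and $N^-(i)$ for the successors and predecessors of $i$. Write $N_\ell(i)$ for the endpoints of paths of length exactly $\ell$ from $i$, and put
$$J_\ell(a)=\{j: N_\ell(j)\subseteq N_\ell(a)\}.$$
An ordered pair of distinct states $(i,j)$ is *nested* if $N^+(j)\subseteq N^+(i)$ and $N^-(i)\subseteq N^-(j)$.

Throughout, the expected length of a string generated from any state is at most $\Lambda$, where $1\le\Lambda<\infty$. The expected number of visits $\pi_i$ to each state is at least $\eta\in(0,1]$.

**Assumption 1.** All in-degrees and out-degrees of $G$ lie between $1$ and $D$, and $G$ has no nested pair.

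Short cycles and reducible graphs are permitted. For example, a left-to-right chain with loops and at least three states qualifies.

The second assumption takes the place of the usual rank condition on the emission matrix. Let $O_{J,\ell}$ be the matrix with one column $o_p$ for each path of length $\ell$ that starts in $J\cup N_\ell(J)$.

**Assumption 2.** There are a power of two $\ell_0\ge1$ and a number $\gamma\in(0,1]$ such that $\|O_{J,\ell}z\|\ge\gamma^\ell\|z\|$ for all $z$ in the following cases:

- $J=[n]$ and $\ell=\ell_0$;
- $J=J_{2\ell}(a)$ for a state $a$, and $\ell\in\{1,2,4,\dots\}$ is less than $\ell_0$.

The method uses two statistics. The Hankel block $H(u,v)$, for $u\in\Sigma^{\ell_0}$ and $v\in\Sigma^{\le2\ell_0}$, is the expected number of occurrences of $uv$ in a string. The vector $h(v)$, for $v\in\Sigma^{\ell_0}$, is the probability that a string begins with $v$.

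**Theorem 1.1.** *Suppose that Assumptions 1 and 2 hold, and put $K=(2s/\gamma)^{\ell_0}$. There is a randomized algorithm, which is not given $G$, with the following guarantees.*

*(a) From the exact $H$ and $h$, it returns $A$ up to a permutation of the states with probability one. It performs $s^{O(\ell_0)}$ linear-algebra operations on matrices of size $s^{O(\ell_0)}$.*

*(b) Given $n,\ell_0,\gamma,\eta,\Lambda$ and $\varepsilon,\delta\in(0,1/2)$, it uses*
$$m=(K\Lambda/\eta)^{O(1)}\,\varepsilon^{-2}\log(1/\delta)$$
*independent strings, and time polynomial in $m$ and their total length. With probability at least $1-\delta$ it returns a probabilistic automaton which, after a permutation, has graph $G$ and all weights within $\varepsilon$ of those of $A$.*

Assumption 2 holds after a small perturbation. Choose arbitrary edge probabilities $T_e\ge\tau$, summing to at most one at each state, and arbitrary distributions $q_e$ on $\Sigma$. For $\rho\in(0,1]$, the *$\rho$-smoothed* automaton has
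$$o_e=T_e\,\frac{x_e}{\|x_e\|_1},\qquad x_e=q_e+\frac{\rho}{s}\,\xi_e, \tag{1}$$
where the $\xi_e$ are independent and uniform on $[0,1]^\Sigma$. The initial distribution may be chosen afterwards.

**Theorem 1.2.** *There is an absolute constant $C$ with the following property. Let $n\ge3$, let $G$ satisfy Assumption 1, and let $s\ge CD^6\log^3n$. With probability at least $1-1/n$, the $\rho$-smoothed automaton satisfies Assumption 2 with*
$$\ell_0\le\max\{1,\,4\log n/\log s\},\qquad \gamma=\rho\tau/(8s^2).$$
*In particular, if $\rho\tau\ge s^{-O(1)}$, the sample size in Theorem 1.1 is polynomial in $n,s,\Lambda,1/\eta,1/\varepsilon$ and $\log(1/\delta)$. Also, almost every choice of emission distributions on $G$ satisfies Assumption 2 with this $\ell_0$ and some $\gamma>0$.*

Section 5 shows that the condition on nested pairs cannot be dropped, that $s=\Omega(\log n)$ is necessary, and that the exponent of $1/\rho$ has the right order. We do not claim that the powers of $D$ and $\log n$ are optimal.

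Earlier recovery algorithms mostly concern HMMs [Mossel and Roch, 2005, Anandkumar et al., 2012]. The case $n>s$ is treated for generic HMMs by Huang et al. [2016], and for sparse HMMs with well-conditioned transitions by Sharan et al. [2017] and Bhaskara et al. [2019]. These results rest on the conditional independence of past, current symbol and future given the state, which fails here. Turning edges into states restores it, but produces a transition matrix of rank at most $n$ with repeated rows, to which those results do not apply. Conversely, an HMM in which some state has two successors violates Assumption 2, so the two settings are complementary.

For automata, guarantees are known in the deterministic [Clark and Thollard, 2004] and residual [Glaude and Pietquin, 2016] cases. One can also view the states as matrices of rank at most $D$ in a known linear space. The method of Johnston et al. [2023] finds generic planted matrices of this kind, but uses minors of order $D+1$ and time $n^{\Theta(D)}$. The exponents in our bounds do not depend on $D$. To our knowledge, no polynomial guarantee was previously known for recovering sparse nondeterministic automata of this generality.

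Several ingredients are borrowed. Sharan et al. and Bhaskara et al. use sparsity to make long emission sequences linearly independent. Decomposing a space through the algebra that preserves it is the approach of Garg et al. [2020], made robust by Chandra et al. [2024]. The use of the trace form to analyze such an algebra is classical [Friedl and Rónyai, 1985]. The new steps are to read powers of the hidden graph from the spans of the word operators, and to descend from a high power to the graph itself by repeatedly halving the word length.

## 2 Consistency of the Word Span Method

The $s$ matrices $A_\sigma$ span only a small part of the space of matrices supported on $G$. Products of length $\ell$ do better, because there are $s^\ell$ words and at most $nD^\ell$ paths. Once the products span all matrices supported on the $\ell$-th power of $G$, we can separate the states into small overlapping groups. Within each group, shorter words suffice.

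Let $F$ be the matrix with rows $f_i(v)=e_i^\top A_v\mathbf 1$ for $v\in\Sigma^{\le2\ell_0}$, and let $F_J$ consist of the rows in $J$. For a matrix $M$ with these columns, let $M[\ell]$ be the block of columns in $\Sigma^\ell$, and let $M[u,\ell]$ be the block of columns $uv$ with $v\in\Sigma^\ell$.

Row $i$ of $F[\ell]$ is the sum of $o_p$ over the paths of length $\ell$ from $i$. These sets of paths are nonempty and disjoint. Thus, for each pair $(J,\ell)$ in Assumption 2,
$$\|z^\top F_{J\cup N_\ell(J)}[\ell]\|\ge\gamma^\ell\|z\|\quad\text{for all }z. \tag{2}$$

A *chart of level $\ell$ on $J$* is a matrix $M=CF_J$ such that $C$ is invertible and $M[\ell]$ has orthonormal rows. We require $J=[n]$ if $\ell=\ell_0$, and $J\subseteq J_{2\ell}(a)$ for some $a$ otherwise. The algorithm holds $M$ without knowing $C$ or $J$. By (2), orthonormality can be arranged by *whitening*, that is, by left multiplication with $(M[\ell]M[\ell]^\top)^{-1/2}$.

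The first chart comes from the Hankel block.

**Lemma 2.1.** *The matrix $H[\ell_0]$ has rank $n$, and its $n$-th singular value is at least $\eta\gamma^{2\ell_0}$. If the columns of $U$ are an orthonormal basis of its range, then whitening $U^\top H$ gives a chart of level $\ell_0$.*

*Proof.* Summing over the position of an occurrence gives $H(u,v)=\pi^\top A_uA_v\mathbf 1$. So $H=PF$, where $P$ has rows $\pi^\top A_u$. For $z\in\mathbb R^n$,
$$Pz=\sum_{|p|=\ell_0}\pi_{\mathrm{start}(p)}\,z_{\mathrm{end}(p)}\,o_p .$$
Every state ends some such path, since in-degrees are positive. Hence $\|Pz\|\ge\eta\gamma^{\ell_0}\|z\|$. Together with (2), this gives the rank and the singular value bound. It also shows that $H[\ell_0]$ and $P$ have the same range, so $U^\top P$ is invertible. □

Now fix a chart $M=CF_J$ of level $\ell\ge2$ with $k$ rows. The algorithm *splits* it as follows.

1. Compute $\mathcal V=\operatorname{span}\{M[u,\ell]:u\in\Sigma^\ell\}$.
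2. Compute the algebra $\mathcal L=\{X\in\mathbb R^{k\times k}:X\mathcal V\subseteq\mathcal V\}$.
3. Compute the space $\mathcal Z$ of linear functionals $\psi$ on $\mathcal L$ with $\psi(XY)=\psi(YX)$ for all $X,Y\in\mathcal L$.
4. Let $R:\mathcal L\to\mathcal L^*$ send $X$ to the functional $Y\mapsto\operatorname{tr}(XY)$. Draw a uniformly random unit vector $\varphi\in\mathcal Z$. Find the eigenvectors of the operator on $\mathcal Z$ that sends $\psi$ to $Y\mapsto\varphi((R^+\psi)Y)$.
5. Compute the space $\mathcal B$ of bilinear maps $\Omega:\mathbb R^k\times\mathbb R^k\to\mathbb R^k$ such that $\Omega(\cdot,y)$ and $\Omega(y,\cdot)$ lie in $\mathcal L$ for every $y$.
6. For each eigenvector $\chi$, let the rows of $Q$ be an orthonormal basis of the space of row vectors $\{y\mapsto\chi(\Omega(\cdot,y)):\Omega\in\mathcal B\}$. Return $QM$, whitened at level $\ell/2$.

For $i,j\in J$, write $i\succeq j$ if $N_\ell(j)\subseteq N_\ell(i)$, and $i\sim j$ if these sets are equal. Let $E_{ij}$ denote a matrix unit. The first two steps expose this preorder.

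**Lemma 2.2.** *Let $\mathcal V'$ be the span of the $J\times N_\ell(J)$ matrix units $E_{ij}$ with $j\in N_\ell(i)$. Then*
$$\mathcal V=C\,\mathcal V'F_{N_\ell(J)}[\ell],\qquad \mathcal L=C\operatorname{span}\{E_{ij}:i\succeq j\}\,C^{-1}.$$

*Proof.* For $w\in\mathbb R^{\Sigma^\ell}$, expanding $A_u$ over the paths from $J$ gives
$$\sum_u w(u)M[u,\ell]=C\Big(\sum_p\langle w,o_p\rangle E_{\mathrm{start}(p),\mathrm{end}(p)}\Big)F_{N_\ell(J)}[\ell]. \tag{3}$$
By Assumption 2, the numbers $\langle w,o_p\rangle$ can be prescribed freely. This proves the first identity.

By (2), the last factor in (3) has independent rows. Therefore $X\in\mathcal L$ exactly when $X'=C^{-1}XC$ satisfies $X'\mathcal V'\subseteq\mathcal V'$. Since $X'E_{jr}=\sum_iX'_{ij}E_{ir}$, this says that $N_\ell(j)\subseteq N_\ell(i)$ whenever $X'_{ij}\ne0$. □

The algebra $\mathcal L$ may contain both full matrix blocks and long triangular parts. Diagonalizing a random element of it could therefore be very unstable. Steps 3 to 6 avoid doing so.

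**Lemma 2.3.** *With probability one, splitting returns one chart of level $\ell/2$ for each class of $\sim$. The chart for the class of $a$ is on $J\cap J_\ell(a)$. These sets cover $J$.*

*Proof.* We work in *true coordinates*, replacing $X$ by $C^{-1}XC$ and $\Omega(x,y)$ by $C^{-1}\Omega(Cx,Cy)$. For each class put $\chi_a(X)=\sum_{i\sim a}X_{ii}$.

For $X,Y\in\mathcal L$, the product $X_{ij}Y_{ji}$ vanishes unless $i\sim j$. Hence $\chi_a\in\mathcal Z$. Conversely, the commutators in $\mathcal L$ include
$$[E_{ii},E_{ij}]=E_{ij}\quad(i\succeq j,\ i\ne j),\qquad [E_{ij},E_{ji}]=E_{ii}-E_{jj}\quad(i\sim j). \tag{4}$$
So the $\chi_a$ form a basis of $\mathcal Z$.

The map $R$ sends $E_{ij}$ to the functional $Y\mapsto Y_{ji}$, which is zero on $\mathcal L$ unless $i\sim j$. It follows that
$$R^+\chi_a=\sum_{i\sim a}E_{ii}+W,$$
where $W$ is supported on pairs with $i\succeq j$ and $i\not\sim j$. For every $Y\in\mathcal L$, the diagonal of $WY$ is zero. If $\varphi=\sum_a\varphi_a\chi_a$, the operator in Step 4 therefore sends $\chi_a$ to $\varphi_a\chi_a$. The $\varphi_a$ are almost surely distinct, so Step 4 finds each $\chi_a$ up to scale.

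Write $\Omega_{ijr}$ for the $i$-th coordinate of $\Omega(e_j,e_r)$. The space $\mathcal B$ consists of all arrays supported on the triples with $i\succeq j$ and $i\succeq r$. Moreover,
$$\chi_a(\Omega(\cdot,y))=\sum_r\sum_{i\sim a}\Omega_{iir}\,y_r. \tag{5}$$
As $\Omega$ varies, these are exactly the row vectors supported on $\{r:a\succeq r\}=J\cap J_\ell(a)$.

In the algorithm's coordinates, the row space of $Q$ is thus spanned by the vectors $e_r^\top C^{-1}$ for $r$ in this set. Since $e_r^\top C^{-1}M=f_r$, the output is the claimed chart. The sets cover $J$ because $a\in J_\ell(a)$. □

Starting from Lemma 2.1, the algorithm splits every chart until all have level one. Let $M=CF$ now denote the initial chart. For each symbol $\sigma$ and each level-one chart $M'=C'F_J$, it forms
$$B_\sigma=M[\sigma,\ell_0]\,M[\ell_0]^\top,\qquad Q_{M'}=M'[\ell_0]\,M[\ell_0]^\top .$$
It then computes
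$$\mathcal P=\{X: Q_{M'}X\in\operatorname{span}_\sigma\{Q_{M'}B_\sigma\}\text{ for every }M'\},$$
$$\mathcal D=\{X: X\mathcal P\subseteq\mathcal P\text{ and }\mathcal PX\subseteq\mathcal P\}.$$
These two spaces identify the edges and the states.

**Lemma 2.4.** *We have $\mathcal P=C\operatorname{span}\{E_{ij}:(i,j)\in G\}C^{-1}$ and $\mathcal D=C\operatorname{span}\{E_{ii}:i\in[n]\}C^{-1}$.*

*Proof.* Orthonormality gives $F[\ell_0]M[\ell_0]^\top=C^{-1}$. Hence $B_\sigma=CA_\sigma C^{-1}$ and $Q_{M'}=C'I_JC^{-1}$, where $I_J$ selects the rows in $J$.

The vectors $o_e$ of the edges leaving $J$ are independent by Assumption 2 with $\ell=1$. So the matrices $I_JA_\sigma$ span all matrices supported on those edges. The constraint from $M'$ therefore says that the rows in $J$ of $C^{-1}XC$ are supported on $G$. The sets $J$ cover $[n]$, which gives the first identity.

As in Lemma 2.2, left multiplication by $X'$ preserves the matrices supported on $G$ exactly when $X'_{ij}\ne0$ implies $N^+(j)\subseteq N^+(i)$. For right multiplication the condition is $N^-(i)\subseteq N^-(j)$. Both hold for $i\ne j$ only if $(i,j)$ is nested. □

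*Proof of Theorem 1.1(a).* A random element of $\mathcal D$ almost surely has simple spectrum. Its left eigenvectors are multiples of the vectors $e_i^\top C^{-1}$, and multiplying them by $M$ gives multiples of the $f_i$. The scale is fixed by $f_i(\lambda)=1$, where $\lambda$ is the empty word. We thus obtain $F$ up to the order of its rows, and return
$$A_\sigma=F[\sigma,\ell_0]F[\ell_0]^+,\qquad \alpha_0^\top=h^\top F[\ell_0]^+,\qquad \alpha_\infty=\mathbf 1-\sum_\sigma A_\sigma\mathbf 1. \tag{6}$$
A chart of level $\ell$ has at most $s^\ell$ rows, and hence at most $s^\ell$ children. The levels sum to less than $2\ell_0$, so there are $s^{O(\ell_0)}$ charts in total. □

## 3 Implementation Details

This section runs the method on estimated statistics. There may be about $\log\log n$ levels, so we cannot afford to lose a power of $n$ at each of them. Whitening makes the loss at level $\ell$ depend only on $K_\ell=(2s/\gamma)^\ell$.

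### 3.1 Linear Algebra with Noise

Given $\kappa\ge2$, call a linear map $L$ *$\kappa$-tame* if its dimensions are $\kappa^{O(1)}$ and its nonzero singular values lie between $\kappa^{-O(1)}$ and $\kappa^{O(1)}$. All exponents are absolute constants. Equivalently, $\|Lx\|$ is within a factor $\kappa^{O(1)}$ of $\operatorname{dist}(x,\ker L)$. Tameness is therefore preserved by changes of coordinates that distort norms by $\kappa^{O(1)}$. It is also preserved by precomposing with a tame surjection or postcomposing with a tame injection.

We use three standard perturbation facts [Stewart and Sun, 1990]. Suppose that $\|\hat L-L\|\le\epsilon\le\kappa^{-c}$ for a sufficiently large constant $c$.

- If $L$ is tame, truncating the SVD of $\hat L$ at a fixed inverse power of $\kappa$ gives the correct rank. It gives the pseudoinverse, and orthonormal bases of the range and kernel, with error $\kappa^{O(1)}\epsilon$. Bases are compared with the nearest exact orthonormal bases.
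- If $L$ is tame and has independent rows, then $(\hat L\hat L^\top)^{-1/2}$ has error $\kappa^{O(1)}\epsilon$.
- Suppose that $L$ has real spectrum, norm $\kappa^{O(1)}$, and an eigenbasis of condition number $\kappa^{O(1)}$. Then the eigenvalues of $\hat L$ have error $\kappa^{O(1)}\epsilon$. If they are separated by $\kappa^{-O(1)}$, the unit eigenvectors are real and have error $\kappa^{O(1)}\epsilon$, up to sign.

The implementation stores every subspace by an orthonormal basis, and expresses membership through the projection onto its orthogonal complement. The operator in Step 4 is followed by projection onto the computed $\mathcal Z$. A random direction is redrawn until the computed eigenvalues are separated by a fixed inverse power of $\kappa$. Rounding errors are covered by the same bounds.

### 3.2 Growth of the Error

**Lemma 3.1.** *There is an absolute constant $c$ with the following property. Suppose that $\hat M$ is entrywise within $\epsilon\le K_\ell^{-c}$ of a chart of level $\ell\ge2$. Then splitting $\hat M$ returns matrices entrywise within $K_\ell^c\epsilon$ of charts on the sets in Lemma 2.3. Each draw of $\varphi$ is accepted with probability at least $1/2$.*

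*Proof.* Put $\kappa=K_\ell$, and let $M=CF_J$ be the exact chart. The rows of $F_J[\ell]$ have $\ell_1$-norm at most one, and $k\le s^\ell$. By (2) and orthonormality,
$$\|C\|\le\gamma^{-\ell},\qquad\|C^{-1}\|\le\sqrt k .$$
We may therefore check tameness in true coordinates.

*Step 1.* The map (3) has three factors. The first is $w\mapsto(\langle w,o_p\rangle)_p$, a tame surjection by Assumption 2. The second adds the coordinates of paths with equal endpoints, and is a tame surjection onto $\mathcal V'$. The third multiplies by $C$ and $F_{N_\ell(J)}[\ell]$, and is a tame injection by (2).

*Steps 2 and 5.* Both kernels are coordinate subspaces, and each forbidden coordinate occurs as an entry of the residual. In Step 2, a forbidden $X_{ij}$ is the $(i,r)$ entry of $XE_{jr}$ for some $r\in N_\ell(j)\setminus N_\ell(i)$. In Step 5, a forbidden $\Omega_{ijr}$ is a forbidden entry of $\Omega(\cdot,e_r)$ or $\Omega(e_j,\cdot)$. Both systems are thus tame.

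*Step 3.* By (4), the residual contains every off-diagonal coordinate of $\psi$ and every difference of diagonal coordinates within a class. These bound the distance from $\psi$ to $\mathcal Z$, up to a power of $k$.

*Step 4.* The map $R$ sends matrix units to distinct dual basis vectors or to zero, so it is tame. The eigenvectors $\chi_a$ are $0$–$1$ vectors with disjoint supports, so they form a well-conditioned basis. Each difference $\varphi_a-\varphi_b$ is a linear function of $\varphi$ with norm at least $\kappa^{-O(1)}$. A union bound over pairs shows that all differences have absolute value at least $\kappa^{-O(1)}$ with probability at least $1/2$.

*Step 6.* The map (5) sends each basis array to a basis vector or to zero, so it is tame. Normalizing $\chi_a$ changes it by a factor between $\kappa^{-O(1)}$ and $\kappa^{O(1)}$. We have $QM=C'F_{J'}$, where $J'=J\cap J_\ell(a)$ and $C'$ consists of the nonzero columns of $QC$. The singular values of $C'$ lie between the extreme singular values of $C$. By (2) at level $\ell/2$, the block being whitened is tame and has independent rows.

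Each of these matrices is a polynomial of bounded degree in the entries of $M$ and in earlier outputs. Each returned chart depends on a bounded number of steps. Consequently the returned matrix is $\hat L\hat M$, where $\hat L$ is within $\kappa^{O(1)}\epsilon$ of a matrix $L$ of norm $\kappa^{O(1)}$ for which $LM$ is an exact output.

Only columns of length at most $2\ell$ were used to compute $\hat L$. Every entry of $M$, including those in the longer columns, is at most $\sqrt k\,\|C\|$ in absolute value. The entrywise bound follows. □

### 3.3 Sample Size

*Proof of Theorem 1.1(b).* Put $\kappa=K\Lambda/\eta$, and suppose that $H$ and $h$ are known entrywise within $\epsilon$. The entries of $H$ are at most $\Lambda$. By Lemma 2.1, the initial chart is obtained with error $\kappa^{O(1)}\epsilon$. By Lemma 3.1, any branch of the recursion multiplies this error by at most
$$\prod_{\ell=2,4,\dots,\ell_0}K_\ell^{\,c}\le K^{2c}.$$

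A bounded number of steps remain. The spans in the definition of $\mathcal P$ are ranges of $\kappa$-tame maps, as in Step 1. The systems for $\mathcal P$ and $\mathcal D$ are tame as in Step 2, since each forbidden true coordinate appears in a residual. A random unit element of $\mathcal D$ has separated eigenvalues as in Step 4. The scale factor removed using $f_i(\lambda)=1$ has absolute value $1/\|e_i^\top C^{-1}\|\ge n^{-1/2}$. Finally, $F[\ell_0]$ is tame by (2). Hence (6) has error $\kappa^{O(1)}\epsilon$.

Every edge satisfies $\|o_e\|\ge\gamma$. Deleting the estimated edges of norm less than $\gamma/2$ therefore recovers $G$. We then replace negative weights by zero and renormalize, which multiplies the error by $O(ns)$. It suffices to take $\epsilon=\varepsilon\kappa^{-c'}$ for a large constant $c'$.

Occurrence counts are bounded by the string length, and the Markov property gives
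$$\mathbb E|x|^2=\sum_{t\ge1}\mathbb E\big[\mathbf 1_{|x|\ge t}\,(2(|x|-t)+1)\big]\le\Lambda(2\Lambda+1).$$
Medians of means therefore estimate all $s^{O(\ell_0)}$ statistics within $\epsilon$ from the stated number of strings, with failure probability at most $\delta/2$. Allowing $O(\log(K/\delta))$ draws for each random direction adds at most $\delta/2$. □

## 4 Smoothed Automata

We verify Assumption 2 with the following result of Anari et al. [2018], stated for independent coordinates.

**Lemma 4.1** [Anari et al., 2018]. *Let $y_1,\dots,y_\ell\in\mathbb R^b$ have jointly independent coordinates, each lying in any given interval of length $2\theta$ with probability at most $1/2$. Let $V\subseteq(\mathbb R^b)^{\otimes\ell}$ be a fixed subspace of dimension at most $(cb)^\ell$, where $0<c<1$. Then*
$$\Pr\Big[\operatorname{dist}(y_1\otimes\cdots\otimes y_\ell,V)<(\theta/\sqrt b)^\ell\Big]\le(1+b+\dots+b^{\ell-1})\,2^{-(1-c)b}.$$

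It does not apply directly, because paths repeat edges and share edges with one another. We give each position its own part of the alphabet, and enlarge $V$ to contain all overlapping paths.

*Proof of Theorem 1.2.* Let $\ell_0$ be the least power of two with $s^{\ell_0}\ge n^2$. Then $\ell_0=1$ or $s^{\ell_0}<n^4$. For large $C$ we also have $\ell_0\le\log n$.

Fix a pair $(J,\ell)$ from Assumption 2 and put $b=\lfloor s/\ell\rfloor$. We first count the columns of $O_{J,\ell}$. At level $\ell_0$ there are at most $nD^\ell\le(\sqrt sD)^\ell$. At the other levels, every state in $J_{2\ell}(a)$ has a path of length $2\ell$ into $N_{2\ell}(a)$. Thus $|J|\le D^{4\ell}$, and there are at most $2D^{6\ell}$ columns. For large $C$, both counts are at most $b^\ell/4$, and
$$\ell(\ell+2D)\le b/4. \tag{7}$$

Choose disjoint sets $\Sigma_1,\dots,\Sigma_\ell\subseteq\Sigma$ of size $b$. With $x_e$ as in (1), define
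$$y_p=\bigotimes_{t=1}^{\ell} x_{p_t}|_{\Sigma_t}.$$
Fix a path $p$ indexing a column. Condition on all random coordinates except those of $x_{p_t}|_{\Sigma_t}$, for $1\le t\le\ell$. These $\ell b$ coordinates are independent, even when $p$ repeats an edge.

Let $Z_t$ be spanned by the vectors $x_e|_{\Sigma_t}$ for those edges $e\ne p_t$ that lie on $p$, have the same tail as $p_t$, or have the same head as $p_t$. This space is fixed by the conditioning and has dimension at most $\ell+2D$. Let $V$ be the sum of the spaces
$$(\mathbb R^b)^{\otimes(t-1)}\otimes Z_t\otimes(\mathbb R^b)^{\otimes(\ell-t)},\qquad1\le t\le\ell,$$
and of the span of the $y_{p'}$ for columns $p'$ that share no edge with $p$. Then $V$ is fixed, and $\dim V\le b^\ell/2$ by (7).

We claim that $y_{p'}\in V$ for every column $p'\ne p$. It suffices to consider a path with some edge $p'_t$ on $p$. If $p'_t\ne p_t$, its $t$-th factor lies in $Z_t$. Otherwise the two paths agree at one position and differ at another. They then differ at a position $r$ adjacent to a position of agreement. The edges $p'_r$ and $p_r$ have the same tail or the same head, so the $r$-th factor lies in $Z_r$. This proves the claim.

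Apply Lemma 4.1 with $\theta=\rho/(4s)$ and $c=2^{-1/\ell}$, noting that $1-c\ge1/(2\ell)$. Except with probability $s^\ell2^{-s/(4\ell^2)}$, the vector $y_p$ has distance at least $(\rho/(4s\sqrt b))^\ell$ from the span of the others.

If each of $r$ columns has distance at least $d$ from the span of the others, the smallest singular value is at least $d/\sqrt r$. Restoring the omitted coordinates cannot decrease it. Passing from $x_e$ to $o_e$ multiplies each column by at least $(\tau/2)^\ell$. When no column fails, we therefore obtain
$$\sigma_{\min}(O_{J,\ell})\ge\Big(\frac{\rho\tau}{8sb}\Big)^\ell\ge\gamma^\ell .$$
The total failure probability over all matrices and columns is at most $2n\ell_0s^{2\ell_0}2^{-s/(4\ell_0^2)}$. This is at most $1/n$ for large $C$, because $s^{\ell_0}\le\max\{s,n^4\}$ and $s/\ell_0^2\ge C\log n$.

Finally, the product of the Gram determinants of the matrices $O_{J,\ell}$ is a polynomial in the $o_e$, and we have just shown that it is nonzero. Its zero set is invariant under rescaling each $o_e$. It therefore has measure zero among emission distributions. □

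## 5 Necessity of the Assumptions

A nested pair prevents recovery even when the graph is known.

**Lemma 5.1.** *Suppose that $(i,j)$ is nested, that $f_i\ne f_j$, and that $\alpha_0$ and all $o_e$ have positive entries. Then infinitely many probabilistic automata with graph $G$, no two related by a permutation, generate the same language as $A$.*

*Proof.* For $t>0$, let $S$ be the identity matrix with row $i$ replaced by $(e_i+te_j)^\top/(1+t)$. The automaton
$$\langle S^{-\top}\alpha_0,\ S\alpha_\infty,\ \{SA_\sigma S^{-1}\}\rangle$$
generates the same language. It is normalized because $S\mathbf 1=\mathbf 1$. By the calculation in Lemma 2.4, its operators are supported on $G$. For small $t$ its initial weights and edge weights are positive, and $S\alpha_\infty\ge0$.

The transformation replaces $f_i$ by $(f_i+tf_j)/(1+t)$ and leaves the other rows of $F$ unchanged. Different values of $t$ thus give different multisets of rows. □

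The dependence on the alphabet and on the smoothing is already forced by a very simple graph.

**Lemma 5.2.** *Let $G$ consist of $n$ disjoint loops, each with $T_e=1/2$ and the same $q_e=q$. Let $t\ge0$ be an integer with $\binom{s+t}{t}<n$. Fix any outcome of $\rho$-smoothing. Suppose that an estimator recovers every $\alpha_0\ge\mathbf 1/(2n)$, up to permutation, within $1/(5n)$ in each entry and with probability at least $2/3$. Then it uses at least $\frac13(1+1/\rho)^{t+1}$ strings.*

*Proof.* By (1), the emission distribution at state $i$ can be written as $(1-\rho)q+\rho r_i$ for a distribution $r_i$. Call a symbol *marked* when it is drawn from the second component.

There are fewer than $n$ monomials of degree at most $t$ in $s$ variables. So some $z$ with $\|z\|_\infty=1/(2n)$ satisfies $\sum_iz_i\,\mu(r_i)=0$ for every such monomial $\mu$, including $\mu=1$. Both $\mathbf 1/n$ and $\mathbf 1/n+z$ are admissible initial distributions, and the estimator must distinguish them.

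They assign equal probability to every marked string with at most $t$ marks. Under either one, the probability of more than $t$ marks is $(\rho/(1+\rho))^{t+1}$. The total variation distance between samples of size $m$ is thus at most $m(\rho/(1+\rho))^{t+1}$, and it must be at least $1/3$. □

This graph satisfies Assumption 1 with $D=1$, and we may take $\Lambda=1$ and $\eta=1/(2n)$. Since $\binom{s+t}{t}\le(s+1)^t$, at least $\frac13\rho^{-\log n/\log(s+1)}$ strings are needed. For $s\le n$, this matches the exponent of $1/\rho$ in Theorems 1.1 and 1.2 up to a constant factor.

Also $\binom{s+t}{t}\le(e(1+t/s))^s$. If $s=o(\log n)$, we can therefore choose $t$ with $t/\log n\to\infty$. The required sample size is then superpolynomial even for $\rho=1$.
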